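# A note on recovering a joint distribution, margins included, from conditional correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlation is meant to describe dependence, and it is not expected to identify marginal distributions. We show that its quantile conditional version identifies both. Namely, if two bivariate random vectors have the same Pearson correlation on every quantile set, then either both have independent components, or their joint distributions coincide up to the location and scale of each coordinate. The margins need not be known and no moments are required. We assume that the marginal densities are positive and continuously differentiable, and that the copula density is positive and continuous. We extend the result to any dimension and, for smooth densities, to conditioning on fixed thresholds.

## 1. Introduction

A single correlation coefficient says little about a joint distribution. It does not determine the dependence structure even when the margins are given, and it changes when the margins are transformed, see Embrechts et al. (2002) and Tjøstheim et al. (2022). A common response in applications is to compute correlations on selected parts of the sample and to compare them with those implied by a model, see Longin and Solnik (2001) or Ang and Chen (2002).

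Jaworski, Jelito and Pitera (2024) justified this practice when the model is independence. They proved that two random variables are independent if their correlation vanishes on every rectangle bounded by quantiles. Tarłowski (2024) removed their regularity assumptions, and Pączek et al. (2024) studied the corresponding estimators. These results leave open what can be concluded when the conditional correlations agree with those of a dependent model.

Two earlier results are close to this question. First, for a smooth density $f$, the rescaled correlation in a shrinking window tends to the local dependence function $\partial_x\partial_y\log f$ of Holland and Wang (1987), see Jones (1996). Together with the margins, this function determines $f$, see Wang (1993). Thus, conditional correlations identify a smooth copula. However, the limit need not exist for a continuous density, and on the quantile scale it carries no information about the margins. Second, Jaworski and Pitera (2020) showed that quantile conditional *variances* determine a univariate law up to a shift. Variances are precisely what a correlation divides out.

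In this note we show that the correlations nevertheless determine the whole distribution. By Theorem 1, a regular dependent vector is determined by its conditional correlations up to location and scale, which no correlation can detect. Independence is the only case in which more is lost. In particular, an arbitrarily weak dependence, confined to an arbitrarily small region, is enough to encode the shape of both margins on their entire range. To the best of our knowledge, the recovery of margins is new even for smooth densities.

The proof is based on differentiation with respect to the sides of the rectangle, as in Jaworski et al. (2024). Away from independence this gives an overdetermined system of equations, from which we extract both the missing regularity and the uniqueness.

Section 2 sets up the notation. Section 3 contains the main result, its proof, and two extensions. Section 4 gives two examples.

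## 2. Preliminaries

We call a random vector *regular* if

- each coordinate has a density that is positive and of class $C^1$ on an open interval, possibly unbounded, and vanishes outside it;
- each subvector has a copula density that is positive and continuous on the open unit cube.

Let $(X,Y)$ be regular, with marginal distribution functions $F_X,F_Y$ and quantile functions $Q_X,Q_Y$. Quantile splits $0<p_i<q_i<1$, $i=1,2$, define the quantile set
$$A:=\{Q_X(p_1)\le X\le Q_X(q_1)\}\cap\{Q_Y(p_2)\le Y\le Q_Y(q_2)\},$$
and $\operatorname{Cor}_A[X,Y]$ denotes the correlation under $\mathbb P[\,\cdot\,|A]$. Two vectors *have the same conditional correlations* if these numbers agree for all splits, each vector being conditioned on its own quantile set.

Let us put this condition in an analytic form. A *weight* is a positive continuous function, and a *score* is a $C^2$ function with positive derivative. The letters $I,J$ denote non-degenerate compact intervals. Given regular vectors $(X,Y)$ and $(\tilde X,\tilde Y)$, define the scores $\varphi:=Q_{\tilde X}\circ F_X$ and $\psi:=Q_{\tilde Y}\circ F_Y$. Let $f$ and $\tilde f$ be the densities of $(X,Y)$ and $(\varphi^{-1}(\tilde X),\psi^{-1}(\tilde Y))$. They are weights on the same open rectangle $\mathcal X\times\mathcal Y$, and they have equal margins.

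Write $R(I\times J)$ for the correlation of $x$ and $y$ under the weight $f$ restricted to $I\times J$. Write $\tilde R(I\times J)$ for that of $\varphi(x)$ and $\psi(y)$ under $\tilde f$. The two vectors have the same conditional correlations exactly when
$$R(I\times J)=\tilde R(I\times J)\qquad\text{for all } I\times J\subset\mathcal X\times\mathcal Y. \tag{1}$$

We also need one-dimensional notation. Let $\alpha$ be a weight on an open interval, and let $I$ have endpoints $a,b$, in either order. Put $\alpha(I):=\int_I\alpha$, let $E_I$ be the mean on $I$ under $\alpha$, and let $\xi$ be the function $x$ standardised under $E_I$. For continuous $g$, set
$$S_I(g):=E_I[g\xi],\qquad T(a,b):=\frac{\alpha(b)\,\xi(b)}{\alpha(I)}.$$
The symbols $\tilde\xi,\tilde S,\tilde T$ refer to a second weight $\tilde\alpha$, with a score $\varphi(x)$ in place of $x$. We put $h:=\log(\tilde\alpha/\alpha)$. As $a$ tends to $b$ from one side, $|I|T$ and $|I|\tilde T$ have the same limit $\pm\sqrt3$. We call $b$ *resonant* if $T(a,b)=\tilde T(a,b)$ for all $a\ne b$.

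Let $\partial_b$ denote the derivative with respect to the endpoint $b$, in the direction that enlarges $I$. With $\lambda:=\alpha(b)/\alpha(I)$ and $x$ fixed, we have
$$\begin{aligned}
\partial_bE_Ig&=\lambda\,[g(b)-E_Ig],\\
\partial_b\,\xi(x)&=-\lambda\,[\xi(b)+\tfrac12\xi(x)(\xi(b)^2-1)],\\
\partial_bS_I(g)&=\lambda\,[\xi(b)(g(b)-E_Ig)-\tfrac12S_I(g)(1+\xi(b)^2)].
\end{aligned}\tag{2}$$

Define $\mathcal D:=|I|(\partial_a+\partial_b)+4$ and $\Delta_Ig:=g(\max I)-g(\min I)$. For a constant weight, (2) gives $\mathcal DS_I(g)=\sqrt3\,\Delta_Ig$. In general, after rescaling $I$ to $[0,1]$, the map $\mathcal D\tilde S_I$ is a bounded linear functional that vanishes on constants. It depends smoothly on the normalised weight and score, in the supremum norm. Hence, locally uniformly as $|I|\to0$,
$$\begin{aligned}
\mathcal D\tilde S_I(g)&=\sqrt3\,\Delta_Ig+o(1)\operatorname{osc}_Ig,\\
|\mathcal D\tilde S_I(g)-\mathcal DS_I(g)|&\le C(\operatorname{osc}_Ih+|I|)\operatorname{osc}_Ig,
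\end{aligned}\tag{3}$$
where $\operatorname{osc}_Ig:=\max_Ig-\min_Ig$.

Finally, suppose that a weight on $I\times J$ has the form $\alpha(x)\beta(y)(1+r(x,y))$ with $r$ small. Let $E_0$ be the mean under $\alpha(x)\beta(y)$, and let $\xi(x),\eta(y)$ be two scores standardised under $E_0$. Under the perturbed weight, their correlation is
$$E_0[\xi\eta\, r]+O(\sup r^2), \tag{4}$$
with a constant that depends only on bounds for $\xi$ and $\eta$.

## 3. Main result

**Theorem 1.** *Regular vectors $(X,Y)$ and $(\tilde X,\tilde Y)$ have the same conditional correlations if and only if both have independent components, or*
$$(\tilde X,\tilde Y)\overset{d}{=}(a_1X+b_1,\ a_2Y+b_2)$$
*for some $a_1,a_2>0$ and $b_1,b_2\in\mathbb R$.*

The theorem follows from two propositions. They hold for arbitrary weights and scores on an open rectangle, with no condition on the margins. By a *product* we mean a function of $x$ times a function of $y$.

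**Proposition 2.** *If (1) holds, then $\tilde f/f$ is a product.*

**Proposition 3.** *If (1) holds with $\tilde f=f$, and $f$ is not a product, then $\varphi$ and $\psi$ are affine.*

*Proof of Theorem 1.* Sufficiency is clear, so assume (1). By Proposition 2, $\tilde f=e^{h_1(x)+h_2(y)}f$.

We now use a truncation argument familiar from the uniqueness theory of Schrödinger systems. Let $h_i^N$ be $h_i$ truncated to $[-N,N]$. Since $f$ and $\tilde f$ have equal margins,
$$\iint\big(h_1^N(x)+h_2^N(y)\big)(\tilde f-f)\,dx\,dy=0. \tag{5}$$
Truncation is odd and non-decreasing, so the integrand is non-negative, and hence it vanishes. Letting $N\to\infty$ gives $\tilde f=f$, that is, $(\tilde X,\tilde Y)\overset d=(\varphi(X),\psi(Y))$. If $f$ is a product, both vectors have independent components. Otherwise, Proposition 3 applies. ∎

### 3.1. Proof of Proposition 2

We treat resonant and non-resonant points separately. At a resonant point, a singular integral equation controls the ratio of the weights. At a non-resonant point, the weights stay close to a space of dimension at most two. We begin with two general lemmas.

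**Lemma 4.** *Let $\Lambda_\tau$ be bounded operators between Banach spaces, differentiable in norm at $\tau=0$. Assume that $\Lambda_0$ has closed range and a finite-dimensional kernel $N$. If $e_\tau$ is continuous in $\tau$ and $\Lambda_\tau e_\tau=0$, then $e_\tau=n_\tau+\tau d+o(\tau)$ for some vector $d$, where $n_\tau\in N$ is continuous and $n_0=e_0$.*

*Proof.* Write $e_\tau=n_\tau+r_\tau$, with $r_\tau$ in a fixed closed complement of $N$. The operator $\Lambda_0$ is bounded below on this complement, and $\Lambda_0r_\tau/\tau=-(\Lambda_\tau-\Lambda_0)e_\tau/\tau$ converges. Thus, $r_\tau/\tau$ converges. ∎

**Lemma 5.** *Let $U$ be an open interval, let $K$ be a compact interval or a point, and let $H\colon U\to C(K)$ be continuous. Assume that for every $b\in U$ there are $d,e\in C(K)$ and a real function $t$ such that*
$$H(b+\tau)-H(b)=\tau d+t(\tau)^2e+o(|\tau|+t(\tau)^2),\qquad\tau\to0.$$
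*Assume also that $t\equiv0$ or $e\ne0$, and that $d=0$ whenever $t(\tau)^2=o(\tau)$. Then $H$ is constant.*

*Proof.* Fix a countable dense set $K_0\subset K$. For every $b$ there are $v\in K_0$, $k\in\mathbb Z$ and $n\ge1$ such that
$$\|H(b')-H(b)\|\le k\,(H(b')-H(b))(v)+n|b'-b|\tag{6}$$
for all $b'\in U$ with $|b'-b|<1/n$. Indeed, take $k=0$ if $t\equiv0$, and otherwise choose $k,v$ with $ke(v)>\|e\|$. Then take a large integer $n$. For a fixed triple $(v,k,n)$, the set of points $b$ satisfying (6) is closed in $U$.

Let $P$ be the closed set of points near which $H$ is not constant, and suppose that $P\neq\emptyset$. By Baire's theorem, one triple works on all of $P\cap U'$, for some open interval $U'$ that meets $P$ and is shorter than $1/n$. Adding (6) to the same inequality with $b,b'$ exchanged shows that $H$ is Lipschitz on $P\cap U'$. As $H$ is constant on each component of $U'\setminus P$, it is Lipschitz on $U'$.

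Thus, at almost every $b\in U'$, all the functions $H(\cdot)(v)$, $v\in K_0$, are differentiable. At such a point, either $t\equiv 0$ or we can choose $v$ with $e(v)\ne0$. In both cases $t(\tau)^2=c\tau+o(\tau)$ for some $c$. Since $\tau$ takes both signs, $c=0$. Hence $d=0$ and $H'(b)=0$. It follows that $H$ is constant on $U'$, a contradiction. ∎

**Lemma 6.** *If $b$ is resonant, then $k:=h+\frac12\log\varphi'$ satisfies $k(b+\tau)-k(b)=o(\tau)$. The estimate is uniform when $b$ ranges over a compact set and $\log\alpha,\log\tilde\alpha$ range over a locally equicontinuous family.*

*Proof.* By reflection, it is enough to consider $\tau>0$. Normalise so that $b=0$, $\alpha(0)=\tilde\alpha(0)=1$, $\varphi(0)=0$ and $\varphi'(0)=1$. Put $\chi:=\varphi''(0)/2$ and $u(x):=h(x)+\chi x$, so that $u(x)=k(x)+o(x)$.

With $M_j:=\int_0^1(\varphi(\delta s)/\delta)^j\tilde\alpha(\delta s)\,ds$, we have
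$$\log|\delta\tilde T(\delta,0)|=\log M_1-\log M_0-\tfrac12\log(M_0M_2-M_1^2).$$
This is a smooth function of the pair $(\log\tilde\alpha(\delta\,\cdot),\varphi(\delta\,\cdot)/\delta)\in C[0,1]^2$. Its derivative at $(0,\mathrm{id})$ in a direction $(v,\gamma)$ is
$$\int_0^1(8s-3-6s^2)\,v(s)\,ds+\int_0^1(8-12s)\,\gamma(s)\,ds. \tag{7}$$
The directions $(s,0)$ and $(0,s^2)$ give the same value, namely $-1/3$.

By (2), the quantity $\frac d{d\delta}\big(\delta\log|\delta\tilde T(\delta,0)|\big)$ is also a smooth function of this pair. To linearise it, we multiply (7) by $\delta$ and differentiate. For $v=h(\delta\,\cdot)$ and $\gamma=\chi\delta s^2$, the result is $-u(\delta)-8A(\delta)+12B(\delta)$, where
$$A(\delta):=\int_0^1s\,u(\delta s)\,ds,\qquad B(\delta):=\int_0^1s^2u(\delta s)\,ds.$$

The same functions, evaluated at $(\log\alpha(\delta\,\cdot),\mathrm{id})$, give the quantities without tildes. Both pairs tend to $(0,\mathrm{id})$, and their difference is $(h(\delta\,\cdot),\chi\delta s^2+o(\delta))$. Resonance and the mean value theorem therefore yield
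$$u=-8A+12B+\varepsilon,\qquad|\varepsilon(\delta)|\le\omega(\delta)\big(\delta+\sup\nolimits_{[0,\delta]}|u|\big), \tag{8}$$
where $\omega$ is non-decreasing and $\omega(0+)=0$. One function $\omega$ serves for the whole family in the statement.

Since $\delta A'=u-2A$ and $\delta B'=u-3B$, we get
$$\delta\frac d{d\delta}\binom AB=\begin{pmatrix}-10&12\\-8&9\end{pmatrix}\binom AB+\binom\varepsilon\varepsilon.$$
The eigenvalues of the matrix are $(-1\pm i\sqrt{23})/2$. As $A$ and $B$ are bounded near zero, variation of constants gives
$$|A(\delta)|+|B(\delta)|\le C\int_0^\delta(x/\delta)^{1/2}|\varepsilon(x)|\,\frac{dx}x\le2C\sup\nolimits_{(0,\delta]}|\varepsilon|.$$
Together with (8), this gives $\sup_{[0,\delta]}|u|\le C'\omega(\delta)\delta$ for small $\delta$. ∎

The next lemma is the one-dimensional counterpart of Proposition 2.

**Lemma 7.** *If $g,\tilde g$ are continuous and $S_I(g)=\tilde S_I(\tilde g)$ for all $I$, then $F:=\tilde g-g$ is constant.*

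*Proof.* Apply $\mathcal D$ to the identity $\tilde S_I(F)=S_I(g)-\tilde S_I(g)$, and use (3) on every subinterval of a short interval $I$. Absorbing the term $o(1)\operatorname{osc}_IF$, we get
$$\operatorname{osc}_IF\le C(\operatorname{osc}_Ih+|I|)\operatorname{osc}_Ig. \tag{9}$$
We check the assumptions of Lemma 5 for $F$. If $b$ is resonant, then Lemma 6 and (9) give $F'(b)=0$.

Let $b$ be non-resonant, and normalise so that $\alpha(b)=\tilde\alpha(b)=1$ and $g(b)=\tilde g(b)=0$. By (2), for each $a$ the identity $\partial_bS_I(g)=\partial_b\tilde S_I(\tilde g)$ is a homogeneous linear equation for the value of $(\alpha,g\alpha,\tilde\alpha,\tilde g\tilde\alpha)$ at the moving endpoint. Its coefficients are $C^1$ functions of that endpoint. At $b$, the equation for a vector $(u,w,\tilde u,\tilde w)$ reads
$$w\,T(a,b)-\tilde w\,\tilde T(a,b)=(\tilde u-u)\,\partial_bS_I(g).$$

Let $N\subset\mathbb R^4$ be the space of vectors solving these equations for all $a$. Finitely many values of $a$ suffice to define it. Multiplying by $|I|$ and letting $a\to b$ shows that $w=\tilde w$ on $N$. Choosing $a$ with $T\ne\tilde T$ then gives $w=\tilde w=\kappa(\tilde u-u)$ on $N$, for a constant $\kappa$.

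By Lemma 4, there are $u(\tau),\tilde u(\tau)\to1$ such that, with $t:=\tilde u-u$,
$$g(b+\tau)=\kappa t/u+\tau d_1+o(\tau),\qquad\tilde g(b+\tau)=\kappa t/\tilde u+\tau d_2+o(\tau),$$
and $h(b+\tau)=O(|t|+|\tau|)$. If $\kappa=0$, then (9) gives $F'(b)=0$. If $\kappa\neq0$, then
$$F(b+\tau)=\tau(d_2-d_1)-\kappa t^2+o(|\tau|+t^2).$$
When $t^2=o(\tau)$, the right-hand side of (9), for the interval between $b$ and $b+\tau$, is $o(\tau)$. Hence $d_2=d_1$ in that case, and Lemma 5 applies. ∎

*Proof of Proposition 2.* Let $h:=\log(\tilde f/f)$. Call $(b,y)$ resonant if $b$ is resonant for the weights $f(\cdot,y),\tilde f(\cdot,y)$ and the score $\varphi$. In Steps 1–3 we show that $\tilde f/f$ is a product near every non-resonant point $(b_0,y_0)$.

*Step 1: an a priori estimate.* Let $\xi,\eta$ be the coordinates standardised under $f$ on $I\times J$, where $I$ has endpoints $a,b$. For continuous $u$, put
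$$L_{a,b,J}(u):=\frac{\int_J\big[\xi(b)\eta(y)-\frac12R(I\times J)\,(\xi(b)^2+\eta(y)^2)\big]u(y)\,dy}{\iint_{I\times J}f},$$
and define $\tilde L$ in the same way from $\tilde f,\varphi,\psi$. The bracket is the classical influence function of the correlation, see Devlin et al. (1975), and $\partial_bR=L_{a,b,J}(f(b,\cdot))$. By (1), the pair $(u,\tilde u)=(f(b,\cdot),\tilde f(b,\cdot))$ satisfies
$$L_{a,b,J}(u)=\tilde L_{a,b,J}(\tilde u)\qquad\text{for all } a\neq b\text{ and all } J. \tag{10}$$

Let $\mathcal D$ act on the endpoints of $J$, and rescale $J$ to $[0,1]$. Then $\mathcal DL(u)$ is a linear combination of the two endpoint values and three moments of $u$. The coefficients are smooth functions of $b$ and of finitely many moments of $f$ over the rescaled rectangle and its horizontal sides. In particular, they are $C^1$ in $b$, uniformly over all $J$ inside a compact interval. The same holds for $\tilde L$, with moments of the rescaled scores.

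For a weight that does not depend on $y$, we have $R\equiv0$, and $L$ is a multiple of $S_J$ with a constant weight. By continuity, as $b\to b_0$ and both endpoints of $J$ tend to $y_0$,
$$\mathcal DL_{a,b,J}(u)=\frac{\sqrt3\,T(a,b_0)}{f(b_0,y_0)}\,\Delta_Ju+o(1)\sup\nolimits_J|u|, \tag{11}$$
where $T$ refers to $f(\cdot,y_0)$. The same formula holds with tildes.

The ratio $\tilde T/T$ tends to 1 as $a\to b_0$, and it is not identically 1. Hence there are $a_1,a_2$ for which the vectors $(T,\tilde T)(a_i,b_0)$ are linearly independent. For a compact interval $K$ centred at $y_0$, define an operator from $C(K)^2$ to the space of bounded families by
$$\Lambda_b(u,\tilde u):=\big(\mathcal DL_{a_i,b,J}(u)-\mathcal D\tilde L_{a_i,b,J}(\tilde u)\big)_{i=1,2;\ J\subset K}.$$
We use (11) to solve for $\Delta_Ju$ and $\Delta_J\tilde u$, take $J$ with endpoint $y_0$, and absorb the error term. If $K$ is short enough, we get
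$$\|u\|+\|\tilde u\|\le C\big(\|\Lambda_b(u,\tilde u)\|+|u(y_0)|+|\tilde u(y_0)|\big) \tag{12}$$
for all $b$ in an open interval $U\ni b_0$. All norms are supremum norms.

*Step 2: an expansion of the weights.* Fix $b\in U$. Let $N\subset C(K)^2$ be the space of solutions of (10), with $J\subset K$. By (12), $\Lambda_b$ has closed range, and evaluation at $y_0$ is injective on $\ker\Lambda_b\supset N$. Thus, $\dim N\in\{1,2\}$. After appending at most one equation from (10) to $\Lambda_b$, we may assume that $\ker\Lambda_b=N$.

In Steps 2 and 3, $S_J$ and $\tilde S_J$ refer to the weights $f(b,\cdot),\tilde f(b,\cdot)$ and the score $\psi$. If $\dim N=2$, then $N$ contains a pair $(gf(b,\cdot),\tilde g\tilde f(b,\cdot))$ with $g(y_0)=0$ and $\tilde g(y_0)=1$. Multiplying (10) by $|I|$ and letting $a\to b$ gives $S_J(g)=\tilde S_J(\tilde g)$. By Lemma 7, $\tilde g=g+1$. If $\dim N=1$, we put $g:=0$.

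Lemma 4 now gives, uniformly on $K$,
$$\begin{aligned}
f(b+\tau,\cdot)&=s(\tau)\,f(b,\cdot)\,\big(1+t(\tau)g+\tau d+o(\tau)\big),\\
\tilde f(b+\tau,\cdot)&=\tilde s(\tau)\,\tilde f(b,\cdot)\,\big(1+t(\tau)(g+1)+\tau\tilde d+o(\tau)\big).
\end{aligned}\tag{13}$$
Here $d,\tilde d\in C(K)$, and $s=\tilde s$ and $t$ are continuous, with $s(0)=1$ and $t(0)=0$. If $g\equiv0$, we absorb the factor $1+t$ into $\tilde s$. We may therefore assume that either $t\equiv0$, or $g\not\equiv0$ and $\tilde s=s$.

*Step 3: local factorisation.* Put $H(x):=h(x,\cdot)-h(x,y_0)\in C(K)$. Taking logarithms in (13), we get
$$H(b+\tau)-H(b)=\tau\big[(\tilde d-d)-(\tilde d-d)(y_0)\big]-t^2g+o(|\tau|+t^2).$$
Suppose that $t^2=o(\tau)$, and let $I=[b,b+\delta]$. By (4) and (13),
$$\begin{aligned}
R(I\times J)&=E_0[\xi t]\,S_J(g)+\tfrac{\delta}{\sqrt{12}}S_J(d)+o(\delta),\\
\tilde R(I\times J)&=\tilde E_0[\tilde\xi t]\,\tilde S_J(g)+\tfrac{\delta}{\sqrt{12}}\tilde S_J(\tilde d)+o(\delta),
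\end{aligned}$$
where $E_0,\xi$ and $\tilde E_0,\tilde\xi$ refer to the weights $s$ and $\tilde s$ on $I$.

If $t\equiv0$, the first terms vanish. Otherwise, $\tilde s=s$ implies $\tilde\xi-\xi=O(\delta)$, and $S_J(g)=\tilde S_J(g)$, so the first terms differ by $o(\delta)$. In both cases, (1) gives $S_J(d)=\tilde S_J(\tilde d)$ for all $J\subset K$. By Lemma 7, $\tilde d-d$ is constant, so the linear term in the expansion of $H$ vanishes. By Lemma 5, $H$ is constant on $U$. Thus, $\tilde f/f$ is a product on $U\times K$.

*Step 4: crossing the resonant set.* This step is in the spirit of Radó's removability theorem. Fix a compact rectangle $[x_1,x_2]\times[y_1,y_2]$ and put $k(x,y):=h(x,y)+\frac12\log\varphi'(x)$. For $[x,x+\tau]\subset[x_1,x_2]$, consider the continuous function
$$G(y):=k(x+\tau,y)-k(x,y),\qquad y\in[y_1,y_2].$$
If the segment $[x,x+\tau]\times\{y\}$ contains a resonant point, Lemma 6 gives $|G(y)|\le\tau\omega(\tau)$, where $\omega(0+)=0$ and $\omega$ does not depend on $x,y$. If it contains none, Step 3 and compactness show that $G$ is constant near $y$.

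By connectedness, either $G$ is constant or $|G|\le\tau\omega(\tau)$ throughout. In both cases $|G(y_2)-G(y_1)|\le2\tau\omega(\tau)$. Summing over a partition of $[x_1,x_2]$ into intervals of length $\tau$, and letting $\tau\to0$, we get
$$h(x_2,y_2)-h(x_1,y_2)-h(x_2,y_1)+h(x_1,y_1)=0,$$
which concludes the proof. ∎

### 3.2. Proof of Proposition 3

Throughout this subsection, $\tilde\alpha=\alpha$. We show that a non-affine score can imitate the identity only under one particular weight. A dependent vector cannot have this weight on all of its horizontal sections.

**Lemma 8.** *(i) Let $I_0$ be an interval with endpoint $b$. If $\xi(b)=\tilde\xi(b)$ for every $I\subset I_0$ with endpoint $b$, then $\varphi$ is affine on $I_0$.*

*(ii) If $\varphi''$ has no zeros in $I$, then $\xi\ne\tilde\xi$ at both endpoints of $I$.*

*Proof.* Put $t:=|x-b|$, $M_j:=\int_It^j\alpha$, and $z:=|\varphi(x)-\varphi(b)|/r$, where $r=r(I)$ is chosen so that $E_Iz=E_It$. Then $\xi(b)=\tilde\xi(b)$ if and only if $E_Iz^2=E_It^2$.

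(i) At the other endpoint $a$, we have $\partial_a\log r=\alpha(a)(z(a)-t(a))/M_1$. Differentiating $\int_Iz^2\alpha=M_2$ therefore gives
$$(z(a)-t(a))\,\big(z(a)+t(a)-2M_2/M_1\big)=0.$$
Both $z$ and $t$ attain their maxima only at $a$, and both have moments $M_1,M_2$. Hence the second factor is positive, and $z(a)=t(a)$. It follows that $r$ is constant and $\varphi$ is affine.

(ii) The function $z-t$ is strictly convex or strictly concave in $t$, vanishes at $t=0$, and has mean zero. It therefore changes sign exactly once, at some $t_0$. The function $z+t-2t_0$ also changes sign only at $t_0$. Thus,
$$E_I[z^2-t^2]=E_I[(z-t)(z+t-2t_0)]\ne0.\qquad∎$$

**Lemma 9.** *Let $g$ be continuous and non-constant on $\mathcal X$, with $S_I(g)=\tilde S_I(g)$ for all $I\subset\mathcal X$. Let $U\subset\mathcal X$ be an open interval in which $\varphi''$ has no zeros. Then $g$ is not constant on any subinterval of $U$, and on $U$ the weight $\alpha$ is proportional to*
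$$w_\varphi:=|\varphi''|^3/(\varphi')^4.$$

*Proof.* Write $S:=S_I(g)$. By (2), the identity $\partial_bS_I(g)=\partial_b\tilde S_I(g)$ factorises as
$$(\xi(b)-\tilde\xi(b))\,\big[2(g(b)-E_Ig)-S\,(\xi(b)+\tilde\xi(b))\big]=0. \tag{14}$$

First, suppose that $g$ is constant, say zero, on a subinterval of $U$. Extend it to a maximal interval on which $g=0$. This interval has an endpoint $b_1\in\mathcal X$. By Lemma 8(i), it contains a point $a$ for which $\xi(b_1)\ne\tilde\xi(b_1)$. Keep $a$ fixed. For $b$ slightly beyond $b_1$, (14) gives $|g(b)|\le C\big|\int_{b_1}^b|g|\big|$. By Gronwall's inequality, $g$ vanishes slightly beyond $b_1$, which contradicts maximality.

Second, we eliminate $g$. For $I\subset U$, Lemma 8(ii) shows that the square bracket in (14) vanishes at both endpoints. We apply $\partial_a$ to the bracket at $b$, using (2), and substitute $g(a)-E_Ig=\frac12S(\xi(a)+\tilde\xi(a))$. The result is
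$$S\,(\xi(a)-\tilde\xi(a))\,\big(\xi(a)\xi(b)-\tilde\xi(a)\tilde\xi(b)\big)=0.$$
If $S$ vanished on an open set of pairs $(a,b)$, then (14) would give $g(a)=g(b)$ on that set, contrary to the first part. By continuity, for all $a<b$ in $U$,
$$\frac{(b-m)(m-a)}{\sigma^2}=\frac{(\varphi(b)-\tilde m)(\tilde m-\varphi(a))}{\tilde\sigma^2}, \tag{15}$$
where $m,\sigma^2$ and $\tilde m,\tilde\sigma^2$ are the means and variances of $x$ and $\varphi$ under $E_I$.

Third, (15) forces smoothness. Its logarithmic derivative in $b$ has the form
$$\varphi'(b)=P_a+Z_a\,\alpha(b),\qquad P_a:=\frac{\varphi(b)-\tilde m}{b-m},$$
where $P_a,Z_a$ are smooth functions of $b$, $\varphi(b)$ and the integrals $\int_a^b(1,x,x^2,\varphi,\varphi^2)\,\alpha$. By strict convexity or concavity, $P_a\ne\varphi'(b)$, while $P_a\to\varphi'(b)$ as $a\to b$. Hence two choices of $a$ give different values of $P_a$, and thus of $Z_a$. Locally in $b$, the two equations can be solved for $\alpha(b)$ and $\varphi'(b)$. This shows that $\alpha,\varphi'\in C^j$ implies $\alpha,\varphi'\in C^{j+1}$, so both are smooth on $U$.

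Finally, take $I=[x_0-k,x_0+k]$. Let $\ell,\varphi_2,\varphi_3$ be the values of $\alpha'/\alpha$, $\varphi''/\varphi'$, $\varphi'''/\varphi'$ at $x_0$, and normalise $\varphi'(x_0)=1$. Taylor's formula gives
$$\begin{aligned}
(\varphi(b)-\tilde m)(\tilde m-\varphi(a))&=k^2\Big[1+\Big(\frac{\varphi_3}3-\frac{(\varphi_2-\ell)^2}9\Big)k^2+o(k^2)\Big],\\
\tilde\sigma^2/\sigma^2&=1+\frac{4\varphi_2\ell+\varphi_2^2+3\varphi_3}{15}\,k^2+o(k^2).
\end{aligned}$$
The first formula with $\varphi_2=\varphi_3=0$ gives $(b-m)(m-a)$. The ratio of the right-hand side of (15) to its left-hand side is therefore
$$1+\tfrac2{45}(3\varphi_3-4\varphi_2^2-\varphi_2\ell)k^2+o(k^2).$$
Hence $\alpha'/\alpha=3\varphi'''/\varphi''-4\varphi''/\varphi'$ on $U$, as claimed. ∎

*Proof of Proposition 3.* By symmetry, it is enough to consider $\varphi$. Suppose that $\varphi''$ has no zeros in some open interval $U$.

*Case 1: $\psi$ is affine.* For fixed $J$, put
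$$\alpha_J(x):=\int_Jf(x,y)\,dy,\qquad g_J(x):=\frac1{\alpha_J(x)}\int_Jyf(x,y)\,dy.$$
Then (1) says that $S_I(g_J)=\tilde S_I(g_J)$ for all $I$, under the weight $\alpha_J$.

Every $v\in\mathcal Y$ is an endpoint of some $J$ with $g_J$ non-constant. Indeed, suppose that $g_{[v,y]}\equiv m(y)$ for all $y>v$. Differentiation gives
$$\partial_y\log\alpha_{[v,y]}(x)=m'(y)/(y-m(y)),$$
so $f$ is a product for $y>v$. The same argument applies for $y<v$. By continuity, $f$ would then be a product.

The function $g_J$ remains non-constant when the endpoint $v$ is moved slightly. By Lemma 9, all the corresponding weights $\alpha_J$ are proportional to $w_\varphi$ on $U$. Differentiating in $v$, we see that $f(\cdot,v)$ is proportional to $w_\varphi$ on $U$. As $v$ was arbitrary, every $g_J$ is constant on $U$. This contradicts Lemma 9.

*Case 2: $\psi$ is not affine.* By Lemma 8(i), no point is resonant when the roles of $x$ and $y$ are exchanged. Thus, the exchanged form of (13) holds near every point. Since $\tilde f=f$, comparing its two lines gives $t(\tau)=c\tau+o(\tau)$ for some $c$. Fix $x_*\in\mathcal X$. A finite covering argument shows that
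$$g_v(x):=\partial_v\log\frac{f(x,v)}{f(x_*,v)}$$
exists for every $v$, with difference quotients converging locally uniformly in $x$. Applying (4) on $I\times[v,v+\delta]$ and letting $\delta\to0$, we get $S_I(g_v)=\tilde S_I(g_v)$ under the weight $f(\cdot,v)$.

Let $V$ be the set of $v$ for which $g_v$ is non-constant. By Lemma 9, for $v\in V$ the function $f(\cdot,v)$ is proportional to $w_\varphi$ on $U$, and $g_v$ is non-constant on $U$. If some $v\in V$ were a limit of other points of $V$, the first property would make $g_v$ constant on $U$. Hence $V$ is countable.

For $v\notin V$ we have $g_v\equiv g_v(x_*)=0$. A differentiable function whose derivative vanishes outside a countable set is constant. Therefore $f(x,v)/f(x_*,v)$ does not depend on $v$, and $f$ is a product, a contradiction. ∎

### 3.3. Remarks and extensions

**Remark 10 (One section is not enough).** The exceptional weight in Lemma 9 does occur. On $(0,\infty)$, take $\alpha(x)=1/x$, $g(x)=\log x$ and $\varphi(x)=-1/x$. Then $\log x$ is uniformly distributed under $E_I$, and reflecting it about its mean shows that $S_I(g)=\tilde S_I(g)$ for all $I$. This is why the proof compares different sections of $f$.

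**Remark 11 (Goodness of fit).** Fix a regular dependent model, and enumerate its conditional correlations for rational splits as $\rho_1,\rho_2,\dots$. For an i.i.d. sample, the empirical coefficients $\hat\rho_k$ converge in probability to their population values, see Theorem 3 in Pączek et al. (2024). By Theorem 1 and continuity in the splits, the limit of $\sum_k2^{-k}|\hat\rho_k-\rho_k|$ vanishes exactly on the location-scale family of the model. The law of this statistic is the same throughout that family. This gives a test that is consistent against every regular alternative, with no moment assumptions and no estimation of location or scale.

We now pass to dimension $n$. Quantile sets are defined by one split for each coordinate, and each such set has a conditional correlation matrix.

**Theorem 12.** *Regular $n$-dimensional vectors $X$ and $\tilde X$ have the same conditional correlation matrices if and only if*
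$$\tilde X\overset d=(\varphi_1(X_1),\dots,\varphi_n(X_n)),$$
*where the $\varphi_i$ are scores, and $\varphi_i$ is affine whenever $X_i$ is not independent of $(X_j)_{j\ne i}$.*

*Proof.* A coordinate that is independent of the others remains so on every quantile set, which gives sufficiency.

For necessity, define $\varphi_i,f,\tilde f$ as in Section 2. Shrinking all but two sides of a box to points, we obtain (1) for every two-dimensional coordinate section of $f$ and $\tilde f$. By Proposition 2, all mixed second differences of $\log(\tilde f/f)$ vanish. In particular,
$$\log(\tilde f/f)=h_1(x_1)+h_2(x_2,\dots,x_n).$$

We show by induction that $\tilde f=f$. The case $n=2$ was settled in the proof of Theorem 1. Letting the first split tend to $(0,1)$, we see that $(X_2,\dots,X_n)$ and $(\tilde X_2,\dots,\tilde X_n)$ have the same conditional correlation matrices. By the induction hypothesis, $f$ and $\tilde f$ have the same margin in $(x_2,\dots,x_n)$. They also have the same margin in $x_1$, so the argument based on (5) gives $\tilde f=f$.

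If $X_i$ is not independent of the remaining coordinates, then some section of $f$ in a pair $(x_i,x_j)$ is not a product. Proposition 3, applied to this section, shows that $\varphi_i$ is affine. ∎

**Remark 13 (Time series).** Consider stationary sequences with regular finite-dimensional laws. By Theorem 12, such a sequence is either i.i.d., or its law is determined, up to one increasing affine map, by the conditional correlation matrices of its finite blocks.

In Theorem 1 the rectangles are labelled by their quantile levels. The next result shows that they can instead be labelled by their position, with their probabilities unknown. It is also local, so it applies, for instance, to the conditional law on a tail region.

**Theorem 14.** *Let $f,\tilde f$ be positive $C^\infty$ probability densities on an open rectangle. Assume that $\theta:=\partial_x\partial_y\log f$ is non-zero on a dense set. If $x$ and $y$ have the same correlation under $f$ and $\tilde f$ on every compact subrectangle, then $\tilde f=f$.*

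*Proof.* By Proposition 2, $\tilde f=e^{h_1(x)+h_2(y)}f$. By symmetry, it is enough to show that $B:=h_1'$ vanishes. Suppose that it does not, and restrict attention to a rectangle on which $B\theta\ne0$.

By (4), $S_I(g)=\tilde S_I(g)$ for $g=\partial_y\log f(\cdot,y)$, with the weights $f(\cdot,y)$ and $e^{h_1}f(\cdot,y)$. Let $\ell:=\partial_x\log f$. For $I=[x-k,x+k]$, Taylor's formula gives
$$\frac{S_I(g)^2}{\theta^2}=\frac{k^2}3+\frac{k^4}{45}\Big(2\ell_x-3\ell^2+4\ell\,\frac{\theta_x}\theta+3\,\frac{\theta_{xx}}\theta\Big)+o(k^4).$$
For $\tilde S_I(g)$, we replace $\ell$ by $\ell+B$. Comparing the two expansions, we get
$$4\theta_x/\theta-6\ell=3B-2B'/B.$$
The right-hand side depends only on $x$. Hence $u:=|\theta|^{-1/2}$ equals $f^{-3/4}$ times a product, and $uu_{xy}-u_xu_y=-\frac34\theta u^2$ is a non-zero constant.

This is a form of Liouville's equation, and we solve it in the classical way. Differentiating in $x$ shows that $u_{xx}/u$ does not depend on $y$. Thus $u=u_1(x)c_1(y)+u_2(x)c_2(y)$, and the constant above is the product of the two Wronskians. On a smaller rectangle, it follows that
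$$f(x,y)=w(x)z(y)\,(\chi(x)+s(y))^{-4/3},\qquad\chi+s>0,\quad\chi's'\ne0.$$

Fix $I$, let $a$ be its endpoint at which $\chi$ is smaller, and regard $s$ as a parameter. Let $m,\sigma^2$ be the mean and variance of $t:=|x-a|$ on $I$ under the weight $w(\chi+s)^{-4/3}$, and put $M_j:=\int_It^jw(\chi+s)^{-4/3}$. Tildes indicate the additional factor $e^{h_1-h_1(a)}$. The identity $S_I(g)=\tilde S_I(g)$ becomes
$$\partial_sm/\sigma=\partial_s\tilde m/\tilde\sigma.$$
Both sides are real-analytic for $s>-\chi(a)$, so the identity holds on this whole half-line.

Let $\varepsilon:=s+\chi(a)\downarrow0$. Then $M_0\sim\tilde M_0\sim C\varepsilon^{-1/3}$ and $\partial_sM_0/M_0\sim-1/(3\varepsilon)$. Moreover, $M_1,M_2$ have finite positive limits, and $\partial_sM_1=O(\varepsilon^{-1/3})$. Therefore
$$\partial_sm/\sigma\sim\frac{M_1}{3\varepsilon\sqrt{M_0M_2}},$$
and likewise with tildes. We conclude that $\tilde M_1^2/\tilde M_2=M_1^2/M_2$ at $\varepsilon=0$.

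Finally, shrink $I$ to $a$. With a sign that depends on the orientation of $I$, we have
$$\tilde M_1/M_1=1\pm\tfrac25B(a)|I|+o(|I|),\qquad\tilde M_2/M_2=1\pm\tfrac58B(a)|I|+o(|I|).$$
Since $\frac45\ne\frac58$, we get $B(a)=0$, a contradiction. ∎

## 4. Examples

The first example shows how the margins become visible in a familiar model. The second shows that some regularity assumption is needed.

**Example 15 (A characterisation of the normal law).** Let $(X,Y)$ be normal with correlation $r$, where $0<|r|<1$. By Theorem 1, every regular vector with the same conditional correlations is itself normal with correlation $r$. A Gaussian copula with any other margins is excluded. The same conclusion holds for each Student law, including those without a mean.

In the normal case, the effect of a margin can be seen directly. The function $\partial_y\log f$ is affine in $x$, so for any score $\varphi$ and $A=\{X\in I,\ y\le Y\le y+\delta\}$, formula (4) gives
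$$\lim_{\delta\to0}\frac{\operatorname{Cor}_A[\varphi(X),Y]}{\operatorname{Cor}_A[X,Y]}=\operatorname{Cor}[X,\varphi(X)\mid X\in I,\ Y=y].$$
The limit is smaller than 1 unless $\varphi$ is affine on $I$. For $r=0$, all conditional correlations vanish and the margins cannot be recovered.

**Example 16 (A singular copula).** Let $U$ be uniform on $(0,1)$, and let $Q_1,Q_2$ be the normal and exponential quantile functions. Consider the vectors $(Q_1(U),Q_2(U))$ and $(Q_2(U),Q_1(U))$. For both, a quantile set is the event $\{U\in[p_1,q_1]\cap[p_2,q_2]\}$. Since correlation is symmetric, their conditional correlations agree whenever they are defined. Both vectors are dependent, yet neither is a location-scale transform of the other. Thus, unlike the characterisation of independence, Theorem 1 does not extend to all distributions. We do not know whether it holds for all laws with continuous margins and full support.
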